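\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ID}{\mathbf{ID}}

\title{DNFs with Exactly $k$ Solutions, One Bit at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reductions from weighted to unweighted model counting use formulas with a prescribed number of satisfying assignments. This leads to a question: \emph{How few terms (or clauses) can a DNF (or CNF) with exactly $k$ solutions have?} Chandran, Gajjala and Meel proved that, for $k\ge3$, the answer is at least $\log(bl(k)+1)$ and at most $\min\{20\sqrt{\log k}\log\log k,\ bl(k)+1\}$, where $bl(k)$ is the number of blocks of ones in the binary expansion of $k$.

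We give a short, self-contained proof of their theorem. Its main step controls the number of solutions only modulo a power of two, so no exact count is needed. The argument also gives a stronger bound: for every $k\ge4$, some monotone DNF with at most $4(\log\log k)^2$ terms has exactly $k$ solutions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Model counting asks for the number of satisfying assignments, or \emph{solutions}, of a Boolean formula. A DNF is an OR of terms, each an AND of literals, and a CNF is an AND of clauses, each an OR of literals. A formula is \emph{monotone} if it has no negated variables. Throughout, a formula has at least one term or clause, and its solutions are counted over a specified finite set of variables, some of which may be unused. Logarithms are to base $2$.

Chakraborty, Fried, Meel and Vardi~\cite{CFMV} reduced weighted model counting to the unweighted problem by simulating each weight with a formula that has a suitable number $k$ of solutions. Their formulas have $O(\log k)$ terms or clauses. Chandran, Gajjala and Meel~\cite{CGM} studied how far this can be lowered, using the following two parameters.

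\begin{definition}
For $k\ge1$, let $\beta(k)$ be the least $t$ such that some DNF with $t$ terms, or some CNF with $t$ clauses, has exactly $k$ solutions.
\end{definition}

\begin{definition}
A \emph{block} of an integer $k\ge0$ is a maximal run of ones in its binary expansion. The \emph{block count} $bl(k)$ is the number of blocks.
\end{definition}

For instance, $45$ is $101101$ in binary, so $bl(45)=3$. Our purpose is to give a simpler proof of the main result of~\cite{CGM}.

\begin{theorem}[Chandran, Gajjala and Meel]\label{thm:main}
For every $k\ge3$,
\[
\log(bl(k)+1)\ \le\ \beta(k)\ \le\ \min\bigl\{20\sqrt{\log k}\,\log\log k,\ bl(k)+1\bigr\}.
\]
\end{theorem}

The difficult part is the bound $20\sqrt{\log k}\log\log k$. We deduce it from a stronger statement, which to our knowledge is new.

\begin{theorem}\label{thm:new}
For every $k\ge4$, there is a monotone DNF with exactly $k$ solutions and at most $4(\log\log k)^2$ terms.
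\end{theorem}

The proof in~\cite{CGM} is the only earlier one we know. It stores $q^2$ binary digits in the pairwise intersections of $2q$ sets, evaluates the resulting inclusion--exclusion sum exactly, and cancels the unwanted summands with two further constructions. We never evaluate our count. We only ask how it changes when one new element is inserted, and we only need the lowest nonzero binary digit of that change, which comes from a single summand. The digits can then be corrected from right to left, and there is nothing to cancel. Since the other summands play no role, we can use $d$-fold intersections as easily as pairwise ones, and $2d$ sets then control $2^d$ digits. This leaves so much room that the numerical estimates of~\cite{CGM} also become unnecessary.

The new ingredient is Lemma~\ref{lem:residue}. The framework around it is due to~\cite{CGM}: the language of ideals, the lifting and splitting operations, the arguments for the two block count bounds, and the plan of removing a constant fraction of the digits in each round. We prove everything that we use.

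\paragraph*{Organization:} Section~\ref{sec:ideals} passes from formulas to set systems. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:conclusion} discusses the gap between them.

\section{Connection to Ideals of Set Systems}\label{sec:ideals}

\subsection{Notation and Problem Definition}

We write $2^S$ for the power set of $S$, and $[a,b]$ for the set of integers $i$ with $a\le i\le b$. All sets and families are finite.

\begin{definition}
A family of sets $\mathcal S$ \emph{generates} the ideal $\ID(\mathcal S)=\bigcup_{S\in\mathcal S}2^S$. For $k\ge1$, let $\alpha(k)$ be the least number of sets that generate an ideal with exactly $k$ members.
\end{definition}

The empty set and $k-1$ singletons generate such an ideal, so $\alpha(k)$ is well defined, and $\alpha(1)=1$.

\subsection{From Ideals to Monotone DNFs}

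\begin{observation}\label{obs:dnf}
For every $k\ge1$, some monotone DNF with $\alpha(k)$ terms has exactly $k$ solutions. In particular, $\beta(k)\le\alpha(k)$.
\end{observation}

\begin{proof}
Let $|\mathcal S|=\alpha(k)$ and $|\ID(\mathcal S)|=k$, and let $U$ properly contain every $S\in\mathcal S$. Take a variable $z_u$ for each $u\in U$. An assignment satisfies $\bigvee_{S\in\mathcal S}\bigwedge_{u\in U\setminus S}z_u$ if and only if $\{u: z_u\text{ is false}\}$ belongs to $\ID(\mathcal S)$.
\end{proof}

\section{Proof of Lower Bound}\label{sec:lower}

This is the inclusion--exclusion argument that~\cite{CGM} gives for DNFs, arranged so that it covers CNFs as well.

\begin{observation}\label{obs:blocks}
For all integers $a,j\ge0$, we have $|bl(a+2^j)-bl(a)|\le1$.
\end{observation}

\begin{proof}
Pad the binary expansion with zeros on both sides. The number of adjacent pairs of unequal digits is then twice the block count. Adding $2^j$ complements one segment of consecutive digits, turning $01\cdots1$ into $10\cdots0$ (or just $0$ into $1$). Only the two pairs that straddle the ends of this segment can switch between equal and unequal.
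\end{proof}

\begin{lemma}\label{lem:lower}
For every $k\ge1$, we have $\log(bl(k)+1)\le\beta(k)$.
\end{lemma}

\begin{proof}
Take a formula on $v$ variables with $k$ solutions and $t=\beta(k)$ terms or clauses. Let $Q_i$ be the set of assignments that satisfy the $i$th term (for a DNF) or falsify the $i$th clause (for a CNF). Then $k$ equals $|\bigcup_iQ_i|$ or $2^v-|\bigcup_iQ_i|$, respectively. Correspondingly, let $k_0$ be $|Q_1|$ or $2^v-|Q_1|$.

Every intersection of some of the $Q_i$ is empty or a subcube, so its size is zero or a power of two. In particular, $bl(k_0)\le1$. The inclusion--exclusion formula for $|\bigcup_iQ_i|$ has $2^t-2$ summands besides $|Q_1|$. Hence $k$ is obtained from $k_0$ by adding or subtracting at most $2^t-2$ powers of two. Perform the additions first, so that no intermediate value is negative. Observation~\ref{obs:blocks} then gives $bl(k)\le2^t-1$.
\end{proof}

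\section{Proof of Upper Bound}\label{sec:upper}

We first recall how to combine ideals, which already gives the block count bound. We then construct a small ideal with size in any given residue class, and apply this construction repeatedly.

\subsection{Lifting and Splitting}

\begin{lemma}\label{lem:ops}
For all integers $a,m\ge1$ and $n\ge0$,
\[
\alpha(2^na)\le\alpha(a)\qquad\text{and}\qquad\alpha(2^na+m-1)\le\alpha(a)+\alpha(m).
\]
\end{lemma}

\begin{proof}
Adding the same $n$ new elements to every generator multiplies the size of an ideal by $2^n$. This proves the first inequality. For the second, take the union of ideals of sizes $2^na$ and $m$ on disjoint ground sets. Their only common member is $\emptyset$.
\end{proof}

\subsection{The Block Count Bound}

\begin{lemma}\label{lem:block}
For every $k\ge1$, we have $\alpha(k)\le bl(k)+1$.
\end{lemma}

\begin{proof}
Write the binary expansion of $k$ from left to right, applying Lemma~\ref{lem:ops} at each step. The leading digit costs $\alpha(1)=1$ generator. Appending a zero takes $a$ to $2a$ and costs nothing. Appending a run of $n$ ones takes $a$ to $2^na+2^n-1$ and costs at most $\alpha(2^n)=1$ generator. At most $bl(k)$ such runs are needed.
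\end{proof}

\subsection{Ideals in Every Residue Class}

\begin{lemma}[Residue lemma]\label{lem:residue}
Let $d\ge1$ and $n=2^d$. For every integer $r$, there is an integer $m$ with
\[
m\equiv r\pmod{2^n},\qquad 1\le m\le2^{3n},\qquad\alpha(m)\le2d.
\]
\end{lemma}

\begin{proof}
Let $V=[0,n-1]$ and $I=[0,d-1]$, and write each $y\in V$ in binary as $y=\sum_{i\in I}y_i2^i$. For $i\in I$, take a set $B_i$ of size $2^i+1$ and an element $e_i\in B_i$, where the sets $B_i$ are disjoint from each other and from $V$. Let $B=\bigcup_{i\in I}B_i$. For $X\subseteq V$, let $N(X)$ be the size of the ideal generated by the $2d$ sets
\[
\begin{aligned}
S_{i,0}&=(B\setminus B_i)\cup\{y\in X:y_i=0\},\\
S_{i,1}&=(B\setminus\{e_i\})\cup\{y\in X:y_i=1\},
\end{aligned}
\qquad i\in I.
\]
Then $\alpha(N(X))\le2d$. Also $1\le N(X)\le2^{3n}$, because $|B\cup V|=2n-1+d\le3n$. It remains to choose $X$. We claim that
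\begin{equation}\label{eq:switch}
N(X\cup\{x\})-N(X)\equiv2^x\pmod{2^{x+1}}\qquad\text{for all }X\subseteq V\text{ and }x\in V\setminus X.
\end{equation}

Inserting $x$ into $X$ adds the element $x$ to the $d$ generators $T_i=S_{i,x_i}$ and leaves the others unchanged. (Here $T_i$ is the set before the insertion.) The ideal gains exactly the sets $A\cup\{x\}$ with $A\subseteq T_i$ for some $i$. By inclusion--exclusion,
\[
N(X\cup\{x\})-N(X)=\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|+1}\,2^{|T_J|},
\qquad\text{where }T_J=\bigcap_{i\in J}T_i.
\]
There are two kinds of summands.
\begin{itemize}
\item Let $J=I$. Every $y\in X$ differs from $x$ in some digit $i$, and then $y\notin T_i$. So $T_I\subseteq B$. Since $B_i\subseteq T_j$ for all $j\ne i$, we have $T_I\cap B_i=T_i\cap B_i$, which has $x_i2^i$ elements. Hence $|T_I|=\sum_ix_i2^i=x$, and the summand is $\pm2^x$.
\item Let $J$ omit some $i\in I$. Then $T_J$ contains $T_I$ and also the element $e_i\notin T_I$. Hence $|T_J|\ge x+1$, and the summand is divisible by $2^{x+1}$.
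\end{itemize}
This proves~\eqref{eq:switch}.

Now start with $X=\emptyset$. For $x=0,1,\dots,n-1$ in turn, insert $x$ into $X$ if $N(X)\not\equiv r\pmod{2^{x+1}}$. By~\eqref{eq:switch}, if $N(X)\equiv r\pmod{2^x}$ before step $x$, then $N(X)\equiv r\pmod{2^{x+1}}$ after it. The hypothesis is trivial for $x=0$, so the final value $m=N(X)$ satisfies $m\equiv r\pmod{2^n}$.
\end{proof}

\begin{remark}
To illustrate~\eqref{eq:switch}, take $d=2$ and insert $0,1,2,3$ in order. Then $N(X)$ takes the values $24,35,57,85,141$. The differences are $11$, $2\cdot11$, $4\cdot7$ and $8\cdot7$.
\end{remark}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
We show by induction on $d\ge1$ that
\begin{equation}\label{eq:ind}
\alpha(k)\le4d^2\qquad\text{whenever }1\le k<2^{3\cdot2^d}.
\end{equation}
For $d=1$, the number $k$ has at most six binary digits and so at most three blocks, and Lemma~\ref{lem:block} applies.

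Assume~\eqref{eq:ind} for $d$, and put $n=2^d$. Given any $k\ge2^{3n}$, take $m$ from Lemma~\ref{lem:residue} with $r=k+1$. As $1\le m\le k$, we can write $k=2^na+m-1$ for an integer $a$ with $1\le a\le k/2^n$. By Lemma~\ref{lem:ops},
\[
\alpha(k)\le\alpha(a)+2d.
\]
If $k<2^{6n}$, then at most three such reductions lead to a positive integer below $2^{3n}$. Therefore $\alpha(k)\le4d^2+6d\le4(d+1)^2$, which is~\eqref{eq:ind} for $d+1$.

For $k\ge4$, let $d=\lfloor\log\log k\rfloor\ge1$. Then $\log k<2^{d+1}<3\cdot2^d$, so $\alpha(k)\le4(\log\log k)^2$. Observation~\ref{obs:dnf} supplies the monotone DNF.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Lemma~\ref{lem:lower}. Lemma~\ref{lem:block} and Observation~\ref{obs:dnf} give $\beta(k)\le bl(k)+1$. For $k\ge4$, we have $\log\log k=2\log\sqrt{\log k}\le2\sqrt{\log k}$, so Theorem~\ref{thm:new} gives $\beta(k)\le8\sqrt{\log k}\log\log k$. For $k=3$, the block count bound and $\log3>\sqrt2$ give $\beta(3)\le2<10<20\sqrt{\log3}\log\log3$.
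\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

We have proved the theorem of Chandran, Gajjala and Meel by correcting the number of solutions one binary digit at a time. As in their work, all the upper bounds come from monotone DNFs. The same argument lowers the general bound from $O(\sqrt{\log k}\log\log k)$ to $O((\log\log k)^2)$.

A number $k\ge5$ with binary expansion $1010\cdots1$ has more than $\frac12\log k$ blocks, so Lemma~\ref{lem:lower} gives $\beta(k)>\log\log k-1$. The worst-case upper and lower bounds are thus within a square of each other. We leave open the exact order of growth.

It was conjectured in~\cite{CGM} that $\beta(k)$ is bounded by a polynomial in $\log bl(k)$. For fixed $\varepsilon>0$, Theorem~\ref{thm:new} gives $\beta(k)\le4\varepsilon^{-2}(\log bl(k))^2$ for all $k\ge4$ with $bl(k)\ge(\log k)^{\varepsilon}$. It does not settle the conjecture, which also concerns numbers with far fewer blocks.

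\end{document}
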